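# Compressing manifolds of any volume with dimension-free curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A useful low dimensional copy of a manifold should have bounded size, accurate lengths and small curvature. Random projections need a number of dimensions that grows with the volume. Gromov's constructions do not depend on the volume, but when the target dimension is comparable to the intrinsic dimension $K$, their curvature grows at least like $\sqrt K$. We show that neither cost is necessary. Suppose a closed Riemannian $K$-manifold admits an immersion in $\mathbb R^M$, with $M\ge K+2$. Then every sufficiently large dilate of it can be immersed in the unit ball of the same $\mathbb R^M$, in the same regular homotopy class, with lengths correct to a factor $1\pm\epsilon$, and with curvature bounded in terms of $\epsilon$ and $K/(M-K)$ alone. In particular, one universal curvature bound serves for all manifolds in the least dimension that topology allows. This answers questions of Gromov. The dependence on $K/(M-K)$ cannot be removed. The proof steers a graph around the badly distorted cells of a randomly projected Gaussian manifold, and uses the resulting sheet to corrugate many directions at once.

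## 1 Introduction

A manifold with $K$ intrinsic dimensions often comes to us inside a much larger space, and we would like to know how few dimensions can hold it faithfully. Random projections give the standard answer: all chords are preserved by a number of dimensions that is linear in $K$ and logarithmic in the suitably normalized volume [1, 4, 8]. Lahiri, Gao and Ganguli [16] computed explicit approximate bounds of this kind for Gaussian random manifolds, and proposed the logarithm of the volume as a measure of geometric complexity. If every chord must be preserved, such a term is in general unavoidable [14].

The analysis in [16] separates long chords from short ones, and pays for the volume in both. It is natural to ask whether the second payment is needed. The local problem is to place a large manifold in a ball of fixed radius, preserving the lengths of curves and keeping the curvature bounded. Without the curvature bound, the Nash–Kuiper theorem [18, 15] solves it.

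Controlling radius and curvature together is a problem of Gromov [11, 12]. He proved that every closed $K$-manifold immerses in a unit ball of dimension $O(K^2)$ with curvature below $\sqrt3$, and Petrunin [19] showed that this constant is optimal. See [3] for recent work when the dimension is unrestricted. In a ball of dimension $M$, Gromov's bounds for flat space are

$$
\sqrt3+O(K/\sqrt M)\quad(M\ge 2K),\qquad \frac{6K^{3/2}}{M-K}\quad (K<M<2K),
$$

and his bound within a prescribed regular homotopy class has order $K^{3/2}$ [11, 1.1.A and 1.1.G]. He asks whether a curvature bound constrains the topology of a manifold in the ball [12, §1]. As test cases, he asks whether the $K$-torus immerses in dimension $2K$ with curvature below the Clifford value $\sqrt K$ [12, §2], and whether $(S^2)^l$ immerses in dimension $10l$ with curvature $o(\sqrt l)$ [11, §1].

Here we use the random manifolds of [16] as a building material. Our main result, Theorem 7, says that once the codimension is a fixed fraction of the dimension, every immersion can be deformed into the unit ball with bounded curvature. The metric can be prescribed as well, up to a large scale factor and an arbitrarily small distortion. The bound does not depend on the dimension, the volume or the topology. In particular, both test cases can be done with bounded curvature, and even by embeddings. Tori show that a proportional codimension is necessary.

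Several ingredients have earlier sources. Our corrugation is a many-variable form of Nash's spiral [18], which Verma [20] brought to manifold learning. Rescaling a manifold and rolling up the ambient space follows Gromov [11]. The multiscale treatment of bad cells is the sparsity method of Gács [10], in the form given in [7]. Passing a graph between bad sites is the idea of Lipschitz percolation [6]. Dimension reduction restricted to nearby pairs has been studied without curvature constraints, for example in [2].

## 2 Setting and overall approach

We first describe the random manifold that we use (Section 2.1) and the quantities that we wish to control (Section 2.2). We then outline the argument (Section 2.3).

### 2.1 The Gaussian manifold and its random projections

With unit correlation lengths, the ensemble of [16] is $\phi=N^{-1/2}(\phi^1,\dots,\phi^N)$. The $\phi^i$ are independent centered Gaussian processes with covariance $e^{-|z-z'|^2/2}$. As $N\to\infty$, the geometry of $\phi$ becomes that of

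$$
\gamma(z)=\big(\xi\mapsto e^{\mathrm i\langle \xi,z\rangle}\big)\in\mathcal H .
$$

Here $\mathcal H$ is the complex $L^2$ space of a standard Gaussian vector $\xi$, regarded as a real Hilbert space. We have

$$
|\gamma|=1,\qquad |d\gamma\, v|=|v|,\qquad \|d^j\gamma\|^2\le (2j-1)!!, \tag{1}
$$

the last by Hölder's inequality. Throughout, norms of linear and multilinear maps are operator norms. This is what keeps the bounds free of the dimension.

### 2.2 Distortion, curvature and regular homotopy

Let $B^M$ be the closed unit ball of $\mathbb R^M$. An immersion $G$ of a Riemannian manifold $(X,g)$ has *distortion at most $\epsilon$* if

$$
(1-\epsilon)|v|_g\le |dG\,v|\le(1+\epsilon)|v|_g
$$

for every tangent vector $v$. Its *curvature* is the largest Euclidean curvature of a geodesic of the induced metric. Equivalently, it is the supremum of

$$
|(G\circ c)''^{\,\perp}|\,/\,|(G\circ c)'|^2 \tag{2}
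$$

over regular curves $c$ in $X$, where $\perp$ denotes the component normal to $G$. Two immersions are *regularly homotopic* if they can be joined through immersions. We write $K=\dim X$, and $k=M-K$ for the codimension.

### 2.3 Strategy

Project the Gaussian manifold to a dimension proportional to its own. A given cell is very unlikely to be badly distorted, but a large manifold will have bad cells. We therefore do not try to exclude them by a union bound. We add one intrinsic dimension, and find a nearly flat graph that misses them all. This produces a bounded, almost isometric sheet $F:\mathbb R^m\to\mathbb R^{O(m)}$ (Section 3).

A normal bundle of rank $k$ locally has room for such a sheet with $m$ proportional to $k$. One corrugation along it treats $m$ coordinates, at the cost of a dimension-free increase in the derivative bounds (Section 4). The number of corrugations needed for the whole manifold is then bounded in terms of $K/k$ and $\epsilon$ (Section 5).

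## 3 Avoiding the bad cells of a random manifold

Fix $\epsilon\in(0,1/2]$ and put $\theta=\epsilon/4$. Let $\gamma$ be defined on $\mathbb R^{m+1}$. For a large constant $L\ge100$, define the scales

$$
r_0=1,\qquad r_{p+1}=L\,2^p\,r_p .
$$

Fix $p_*\ge1$. Let $\mathcal Z$ be a maximal $1$-separated subset of the ball of radius $r_{p_*}$ about the origin. The unit balls around its points are our cells. The three lemmas of this section are proved in Appendix B.

### 3.1 Bad cells are sparse

To each $z\in\mathcal Z$ attach the set of test vectors

$$
T_z=\big\{b_j^{-1}\,d^j\gamma(\zeta)[v_1,\dots,v_j]\;:\; j\ge0,\ |\zeta-z|\le1,\ |v_i|\le1\big\}.
$$

Here $b_0=b_1=1$, and the other $b_j$ are rapidly growing absolute constants, fixed in Appendix B.1. These sets are relatively compact. So there is a finite rank orthogonal projection $\Pi$ with

$$
|u-\Pi u|\le\min(\theta,1/|\mathcal Z|) \tag{3}
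$$

for every test vector $u$.

Let $A$ map the range of $\Pi$ to $\mathbb R^q$, with independent $N(0,1/q)$ entries. Call $z$ *bad* if

$$
\mathcal D_z(A):=\sup_{u\in T_z}\big|\,|A\Pi u|-|\Pi u|\,\big|>\theta .
$$

Different cells are not independent, but the following bound is enough.

**Lemma 1.** *There are absolute constants $C,c>0$ with the following property. Let $q\ge Cm/\theta^2$, and let $\mathcal W\subset\mathcal Z$ satisfy*

$$
\sum_{z'\in \mathcal W}\frac1{1+|z-z'|}\le3\qquad\text{for all }z\in \mathcal W. \tag{4}
$$

*Then all points of $\mathcal W$ are bad with probability at most $\exp(-c\theta^2q|\mathcal W|)$.*

Let $\mathcal B_0$ be the set of bad points. We discard isolated clusters one scale at a time:

$$
\mathcal B_{p+1}=\{z\in\mathcal B_p:\ 4r_p\le|z-z'|\le r_{p+1}\text{ for some }z'\in\mathcal B_p\}.
$$

**Lemma 2.** *There is $C_0=C_0(\theta,L)$, independent of $m$ and $p_*$, such that $\mathcal B_{p_*}=\emptyset$ with positive probability whenever $q\ge C_0m$.*

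### 3.2 A graph that misses every bad cell

Write points of $\mathbb R^{m+1}$ as $(s,t)$, with $s\in\mathbb R^m$.

**Lemma 3.** *There are absolute constants $C_j$ such that the following holds for all $L$ above an absolute threshold. If $\mathcal B_{p_*}=\emptyset$, there is a smooth $h:\mathbb R^m\to[0,r_{p_*}/2]$ with $\|d^jh\|\le C_j/L$ for all $j\ge1$, and*

$$
|t-h(s)|\ge2\qquad\text{for all }(s,t)\in\mathcal B_0 .
$$

Restricting the projected manifold to this graph gives the sheet.

**Proposition 4.** *There are an integer $C_0\ge2$ and constants $\Lambda_j$, depending only on $\epsilon$, with the following property. Whenever $q\ge C_0m$, there is a smooth $F:\mathbb R^m\to\mathbb R^q$ of distortion at most $\epsilon$ with $\|d^jF\|\le\Lambda_j$ for every $j\ge0$.*

*Proof.* Choose $L=L(\epsilon)$ so that Lemma 3 gives $\|dh\|\le\theta$, and choose $A$ by Lemma 2. For $|s|\le r_{p_*}/2$ put

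$$
F(s)=A\Pi\,\gamma(s,h(s)).
$$

The point $\zeta=(s,h(s))$ is within distance $1$ of some $(s',t')\in\mathcal Z$. Since

$$
|t'-h(s')|\le|t'-h(s)|+|s-s'|\le\sqrt2,
$$

that point is not bad. By (1) and (3), $|A\Pi\,d\gamma(\zeta)w|$ is within $2\theta$ of $1$ for every unit vector $w$. Since $(1+2\theta)(1+\theta)\le1+\epsilon$, the distortion of $F$ is at most $\epsilon$.

For the same reason, $\|A\Pi\,d^j\gamma(\zeta)\|\le\|d^j\gamma\|+\theta b_j$. The chain rule now bounds every derivative of $F$, independently of $m$ and $p_*$. Let $p_*\to\infty$ and pass to a subsequence that converges smoothly on compact sets. ∎

## 4 Corrugating a manifold along a random sheet

We now attach the sheet to a closed $K$-manifold $X$ immersed in $\mathbb R^M$. Fix $a\ge1$, and assume

$$
k\ge\max(2,\,K/a). \tag{5}
$$

In this section and in Section 5.1, a *constant* may depend on $a$, on $\epsilon$ and on the number of corrugations already made. It never depends otherwise on $K$, $M$ or $X$.

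### 4.1 Room in the normal bundle

The normal bundle may have no nowhere vanishing section. It does have many sections over each member of a short open cover.

**Lemma 5.** *There are integers $m,q,\ell$, a map $F:\mathbb R^m\to\mathbb R^q$, and an open cover $U_1,\dots,U_\ell$ of $X$ such that:*

- *$F$ has distortion at most $\epsilon$, and $\|d^jF\|$ is bounded by a constant for each $j\ge0$;*
- *$\ell$ and $M/m$ are bounded by constants;*
- *every Euclidean vector bundle of rank $k$ over $X$ has $q$ orthonormal sections over each $U_i$.*

*Proof.* If $k\ge2C_0$, put $\nu=\lfloor k/2\rfloor$, $q=k-\nu$ and $m=\lfloor q/C_0\rfloor$, and take $F$ from Proposition 4. Otherwise put $\nu=0$, $q=2$, $m=1$ and $F(s)=(\cos s,\sin s)$. In both cases

$$
\nu\le k-q,\qquad \nu+1\ge k/(2C_0),\qquad m\ge k/(4C_0).
$$

Triangulate $X$ and take the barycentric subdivision. Label each vertex by the dimension of the simplex of which it is the barycenter. Split the labels $0,\dots,K$ into $\ell=\lceil (K+1)/(\nu+1)\rceil$ groups of size at most $\nu+1$. Let $U_i$ be the union of the open stars of the vertices in group $i$.

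The set $U_i$ deformation retracts onto the subcomplex spanned by those vertices, which has dimension at most $\nu$. The space of orthonormal $q$-frames in $\mathbb R^k$ is $(k-q-1)$-connected. Hence the frames exist over this subcomplex, and so over $U_i$. ∎

### 4.2 A single corrugation

Fix an immersion $\iota:X\to\mathbb R^M$. Identify $T_xX$ with its image in $\mathbb R^M$, and let $P(x)$ be the orthogonal projection onto it.

We work with families of maps indexed by a large dilation factor $\lambda$. For $v\in\mathbb R^M$, let $D_v$ be differentiation along the vector field $\lambda^{-1}Pv$. Write $Du$ for the linear map $v\mapsto D_vu$. Thus $D(\lambda\iota)=P$ and $Du=(Du)P$.

Call a family $u=(u_\lambda)$ of smooth vector or matrix valued functions *tame* if, for each $j\ge0$,

$$
\limsup_{\lambda\to\infty}\ \sup_{x\in X,\ |v_i|\le1}\|D_{v_1}\cdots D_{v_j}u_\lambda(x)\|
$$

is bounded by a constant. Call a family $G$ of maps $X\to\mathbb R^M$ *regular* if

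$$
DG=\mathcal OP,\qquad\text{with }\mathcal O\text{ and }\mathcal O^{-1}\text{ tame }M\times M\text{ matrices}.
$$

For large $\lambda$, a regular family consists of immersions whose curvature is bounded by a constant. To see this, apply (2) to the integral curves of $Pv$. The matrix $\mathcal O$ also carries normal frames from $\iota$ to $G$, which is what allows us to repeat the next step.

**Lemma 6.** *Let $G$ be regular. Let $\varphi$ take values in a subspace $V\subset\mathbb R^M$ of dimension at most $m$, and suppose $D\varphi$ is tame. Let $\chi:X\to[0,1]$ be smooth, independent of $\lambda$, and supported in some $U_i$. Let $\sigma>0$ be a constant. Then there is a regular family $G'$ with the following properties for large $\lambda$.*

*(i) $G'$ is regularly homotopic to $G$, and $|G'-G|\le\sigma$. For unit tangent vectors $v$,*

$$
\Big|\,|D_vG'|^2-|D_vG|^2-\chi^2|D_v\varphi|^2\Big|\le3\epsilon\,\chi^2|D_v\varphi|^2+\sigma .
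$$

*(ii) If $\chi=1$ on the support of $\varphi$, then $G'-\varphi/4$ is also regular and regularly homotopic to $G$.*

The proof is in Appendix C. The function $\varphi$ itself need not be bounded, so part (ii) can remove a large part of $G$. Part (i) adds a prescribed term to the metric.

## 5 Assembling the pieces

We first prove the main theorem (Section 5.1). We then examine how the bound depends on the codimension (Section 5.2), and return to projections of the Gaussian ensemble (Section 5.3).

### 5.1 Arbitrary manifolds

**Theorem 7.** *For every $a\ge1$ and $\epsilon\in(0,1/2]$ there is a number $\kappa(a,\epsilon)$ with the following property. Let $(X,g)$ be a closed Riemannian $K$-manifold, and let $\iota:X\to\mathbb R^M$ be an immersion with $M-K\ge\max(2,K/a)$. Then, for all sufficiently large $\lambda$, there is a smooth immersion*

$$
G:(X,\lambda^2g)\to B^M
$$

*that is regularly homotopic to $\iota$, has distortion at most $\epsilon$, and has curvature at most $\kappa(a,\epsilon)$.*

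*Proof.* Take the cover of Lemma 5. Choose smooth $\chi_i\ge0$, supported in $U_i$, with $\sum_i\chi_i^2=1$. Choose also smooth $\tilde\chi_i:X\to[0,1]$, supported in $U_i$ and equal to $1$ on the support of $\chi_i$.

*Preparation.* Shrink $\iota$ into the ball of radius $1/2$. Choose $\lambda_0$ so large that $\iota$ is strictly short for $\lambda_0^2g$, and that $|d\chi_i|\le1/2$ in this metric. By the Nash–Kuiper theorem and smoothing, $\iota$ is regularly homotopic to a smooth immersion of $(X,\lambda_0^2g)$ in $B^M$ with distortion at most $\epsilon$.

Replace $\iota$ by this immersion, and $g$ by its induced metric. We then have

$$
|\iota|\le1,\qquad |d\chi_i|\le1 .
$$

We have no bound on the curvature of $\iota$, and need none.

Split $\mathbb R^M$ orthogonally into $\lceil M/m\rceil$ subspaces of dimension at most $m$, with projections $Q_b$. The number $J$ of pairs $(i,b)$ is bounded in terms of $a$ and $\epsilon$. Put $\sigma=\epsilon/J$.

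*Removing the size.* Start with $G_0=\lambda\iota$, which is regular with $\mathcal O=I$. For each pair $(i,b)$ in turn, apply Lemma 6(ii) with

$$
\varphi=4\lambda\chi_i^2Q_b\iota,\qquad \chi=\tilde\chi_i .
$$

The matrix $D\varphi$ is independent of $\lambda$ and has norm at most $12$, so it is tame. The subtracted terms $\varphi/4$ sum to $\lambda\iota$. We therefore arrive at a regular family $G_1$ with $|G_1|\le J\sigma=\epsilon$. After multiplying $G_1$ by a small constant, we also have $\|DG_1\|\le\epsilon$ for large $\lambda$.

*Restoring the lengths.* For each pair $(i,b)$ in turn, apply Lemma 6(i) with

$$
\varphi=\lambda Q_b\iota,\qquad \chi=\chi_i .
$$

For a unit tangent vector $v$ we have $\sum_{i,b}\chi_i^2|Q_bv|^2=1$. The resulting regular family $G_2$ therefore satisfies

$$
|G_2|\le2\epsilon\le1,\qquad \big|\,|D_vG_2|^2-1\big|\le\epsilon^2+3\epsilon+J\sigma\le5\epsilon .
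$$

Every step preserved the regular homotopy class. There were only $2J$ corrugations, so the curvature of $G_2$ is bounded in terms of $a$ and $\epsilon$ for large $\lambda$. Including the preparation, the distortion is at most $9\epsilon$. Running the argument with $\epsilon/9$ in place of $\epsilon$ finishes the proof. ∎

Let $\alpha(K)$ be the number of ones in the binary expansion of $K$. The least dimension in which all closed $K$-manifolds immerse is $2K-\alpha(K)$ [5].

**Corollary 8.** *There is an absolute constant $\kappa_0$ such that every closed manifold of dimension $K\ge4$ immerses in $B^{2K-\alpha(K)}$, and embeds in $B^{2K+1}$, with curvature at most $\kappa_0$.*

*Proof.* For $K\ge4$ we have $K-\alpha(K)\ge K/2\ge2$, so Theorem 7 applies with $a=2$. In dimension $2K+1$, embeddings are $C^2$-dense among immersions. ∎

### 5.2 Dependence on the codimension

If the spare directions are globally trivial, a more economical construction is available. It also gives embeddings far below dimension $2K$.

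**Theorem 9.** *There is an absolute constant $C$ with the following properties.*

*(i) For all $n,k\ge1$ there is a smooth $\Psi:\mathbb R^n\times B^k\to B^{n+k}$ for which $\|d\Psi\|$, $\|(d\Psi)^{-1}\|$ and $\|d^2\Psi\|$ are at most $C(1+n/k)^C$. Every closed manifold that immerses in $\mathbb R^n$ immerses in $B^{n+k}$ with curvature at most $C(1+n/k)^C$.*

*(ii) If $k\ge2$, every closed manifold that embeds in $\mathbb R^n$ embeds in $B^{n+k}$ with curvature at most $C^{1+n/k}$.*

The proof is in Appendix D. A product of spheres of total dimension $K$ embeds in $\mathbb R^{K+1}$. So for fixed $\delta>0$ and large $K$, it embeds in a unit ball of dimension $\lceil(1+\delta)K\rceil$ with curvature bounded in terms of $\delta$. This settles both test cases from the introduction.

A scalar curvature argument, of the kind used by Gromov [11], gives the converse.

**Proposition 10.** *Every immersion of the torus $T^K$ in $B^{K+k}$ has curvature at least $\sqrt{(K-1)/k}-1$.*

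*Proof.* Let $\kappa$ be the curvature. Give the ball the metric $e^{2u}|dx|^2$ with $e^u=2/(1+|x|^2)$, which has sectional curvature $1$. On the ball, $e^u\ge1$ and $|\nabla u|\le1$. So the normal curvatures in the new metric are at most $\kappa+1$.

Each of the $k$ shape operators then has squared Hilbert–Schmidt norm at most $K(\kappa+1)^2$. By the Gauss equation, the induced scalar curvature is at least $K(K-1)-kK(\kappa+1)^2$. On a torus this cannot be positive [13]. ∎

Thus tori $T^K$ can be immersed in $B^{K+k}$ with uniformly bounded curvature exactly when $K/k$ stays bounded.

### 5.3 Projections of the Gaussian ensemble

For the ensemble of [16], the compression can be carried out by a linear projection, and even by selecting coordinates.

**Corollary 11.** *Let $\phi$ be the ensemble of Section 2.1 on any fixed box $\Omega\subset\mathbb R^K$, and let $M$ satisfy (5). With probability tending to $1$ as $N\to\infty$, there is a projection $\mathbf A$ onto $M$ coordinates with the following properties. The map $\sqrt{N/M}\,\mathbf A$ changes the length of every curve on the manifold by a factor within $1\pm2\epsilon$. The image lies in the ball of radius $2$ and has curvature at most $2\kappa(a,\epsilon)$.*

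*Proof.* Apply Theorem 7 to a flat torus and lift to its universal cover. This gives $\Gamma:\mathbb R^K\to B^M$ with distortion at most $\epsilon$ and curvature at most $\kappa(a,\epsilon)$.

Each process $\phi^i$ has the expansion $e^{-|s|^2/2}\sum_\beta\xi_\beta s^\beta/\sqrt{\beta!}$, with independent standard Gaussian coefficients. Polynomials are dense in $C^2(\Omega)$, so its law has full support there.

Divide the coordinates into groups of $M$. Each group independently has positive probability of lying in any given $C^2$ neighborhood of $\sqrt M\,\Gamma$. So some group does, with probability tending to $1$. Finally, the metric induced by $\phi$ converges uniformly to the Euclidean metric, by the law of large numbers. ∎

## 6 Discussion

The dimension in our results does not depend on the volume, and the curvature does not depend on the dimension. We close with the limits of these statements.

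### 6.1 What is preserved

We preserve lengths of curves and bound curvature. We do not preserve long chords, and distant parts of the manifold may come close or cross. A packing argument shows that this is unavoidable at large volume.

The threshold for $\lambda$ in Theorem 7 depends on the manifold. Likewise, the required $N$ in Corollary 11 depends on the box and may be enormous. We have made no attempt to obtain practical constants.

### 6.2 The remaining gaps

For tori, Theorem 9 and Proposition 10 place the optimal curvature between two powers of $K/k$. They do not identify the exponent. In codimension one we do not improve on Gromov's $O(K^{3/2})$.

For general normal bundles, we do not obtain a polynomial dependence on $a$. We also leave open whether the embedding in Corollary 8 can be lowered to Whitney's dimension $2K$.

### 6.3 Two kinds of manifold complexity

The logarithm of the volume measures the difficulty of keeping distant points apart. Our results show that it is not an obstacle to representing local geometry. For a sufficiently large manifold, that task needs only the topological condition that an immersion exists, together with a codimension proportional to the dimension.

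## Appendices

Appendix A lists the results that we quote. Appendices B, C and D contain the proofs deferred from Sections 3, 4 and 5.

### A Results used

For a bounded set $T$, let $w(T)=\mathbb E\sup_{u\in T}|\langle \xi,u\rangle|$, with $\xi$ standard Gaussian. Let $A$ have $q$ rows and independent $N(0,1/q)$ entries.

1. *Matrix deviation* [17]: $\mathbb E\sup_{u\in T}\big||Au|-|u|\big|\le Cw(T)/\sqrt q$.
2. *Gaussian concentration:* if $f$ is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm, then $\mathbb P[f(A)\ge\mathbb Ef(A)+t]\le e^{-qt^2/(2\Lambda^2)}$.
3. *Sudakov–Fernique:* a $\Lambda$-Lipschitz map increases $\mathbb E\sup_{u\in T}\langle \xi,u\rangle$ by at most a factor $\Lambda$.
4. *Nash–Kuiper* [18, 15; 9, Ch. 21]: in positive codimension, a strictly short immersion of a closed Riemannian manifold can be uniformly approximated by isometric $C^1$ immersions that are regularly homotopic to it.
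5. *Cohen* [5]: every closed $K$-manifold with $K\ge2$ immerses in $\mathbb R^{2K-\alpha(K)}$.
6. *Gromov–Lawson* [13]: no torus has a metric of positive scalar curvature.

### B Bad cells

#### B.1 Proof of Lemma 1

Let $S_z^j$ be the set of vectors $d^j\gamma(\zeta)[v_1,\dots,v_j]$ with $|\zeta-z|\le1$ and $|v_i|\le1$. We claim that there are absolute constants $c_j\ge1$ such that, for all $u\in S^i_z$ and $u'\in S^j_{z'}$, and for any orthogonal projection $\Pi$ of finite rank,

$$
|u|\le c_i,\qquad w(\Pi S_z^i)\le c_i\sqrt m,\qquad |\langle u,u'\rangle|\le\frac{c_ic_j}{1+|z-z'|}. \tag{6}
$$

The first bound is (1). Also by (1), $\Pi S_z^i$ is the image of a product of $i+1$ unit balls in $\mathbb R^{m+1}$, under a map whose Lipschitz constant depends only on $i$. The Sudakov–Fernique inequality gives the second bound.

For the third, put $y=\zeta-\zeta'$. Then $|\langle u,u'\rangle|\le|\mathbb E[f(\xi)e^{\mathrm i\langle\xi,y\rangle}]|$, where $f$ is a product of $i+j$ linear forms of norm at most $1$. Gaussian integration by parts in the direction $\hat y=y/|y|$ gives

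$$
|y|\,\big|\mathbb E[fe^{\mathrm i\langle\xi,y\rangle}]\big|\le\mathbb E\,\big|\langle\xi,\hat y\rangle f-\partial_{\hat y}f\big| .
$$

By Hölder's inequality, both the right side and $\mathbb E|f|$ are at most a function of $i$ times a function of $j$. Since $|y|\ge|z-z'|-2$, this proves (6).

Set $b_j=2^jc_j$ for $j\ge2$. Then $T_z$ is relatively compact, and

$$
w(\Pi T_z)\le C\sqrt m,\qquad |\langle u,u'\rangle|\le \frac{C}{1+|z-z'|}\quad(u\in T_z,\ u'\in T_{z'}).
$$

By matrix deviation, $\mathbb E\mathcal D_z\le\theta/2$ once $q\ge Cm/\theta^2$.

Now consider $\mathcal D=\sum_{z\in\mathcal W}\mathcal D_z$. For any two matrices,

$$
|\mathcal D(A)-\mathcal D(A')|\le\sup_{u_z\in T_z,\ |y_z|\le1}\Big\langle A-A',\sum_{z\in \mathcal W}y_z\otimes\Pi u_z\Big\rangle .
$$

By (3), $|\langle\Pi u,\Pi u'\rangle|\le|\langle u,u'\rangle|+|\mathcal Z|^{-2}$. So (4) gives

$$
\Big\|\sum_{z\in\mathcal W} y_z\otimes\Pi u_z\Big\|_{\rm HS}^2\le\sum_{z,z'\in\mathcal W}|\langle u_z,u_{z'}\rangle|+1\le C'|\mathcal W| .
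$$

Thus $\mathcal D$ is $\sqrt{C'|\mathcal W|}$-Lipschitz. If every point of $\mathcal W$ is bad, then $\mathcal D$ exceeds its mean by $\theta|\mathcal W|/2$. Gaussian concentration completes the proof. ∎

#### B.2 Proof of Lemma 2

Define *witnesses* recursively. The witness of rank $0$ rooted at $z\in\mathcal Z$ is $\{z\}$. A witness of rank $p+1$ rooted at $z$ is a union of two witnesses of rank $p$, rooted at $z$ and at some $z'$ with $4r_p\le|z-z'|\le r_{p+1}$. By induction, every point of $\mathcal B_p$ is the root of a rank $p$ witness made of bad points.

A witness of rank $p$ lies within distance $r_1+\dots+r_p\le\frac32r_p$ of its root. The two halves of a witness of rank $p+1$ are therefore at least $r_p$ apart. Hence a witness of rank $p$ has exactly $2^p$ points. It satisfies (4), because

$$
1+\sum_{i\ge0}2^i/r_i\le3 .
$$

A ball of radius $r\ge1$ contains at most $(3r)^{m+1}$ points of $\mathcal Z$. So the largest number $n_p$ of rank $p$ witnesses with a given root satisfies $n_{p+1}\le(3r_{p+1})^{m+1}n_p^2$. This gives

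$$
\log n_p\le2^p(m+1)\sum_{i\ge1}2^{-i}\log(3r_i).
$$

The series converges, since $\log r_i=O(i^2+i\log L)$. Including the choice of root, there are at most $\exp(C_Lm2^{p_*})$ witnesses of rank $p_*$. By Lemma 1,

$$
\mathbb P[\mathcal B_{p_*}\ne\emptyset]\le\exp\big(2^{p_*}(C_Lm-c\theta^2q)\big).
$$

This is less than $1$ when $q/m$ is large enough. ∎

#### B.3 Proof of Lemma 3

Start with $h_{p_*}=0$. By descending induction, we construct $1$-Lipschitz functions $h_p$ with

$$
|t-h_p(s)|\ge2r_p\qquad\text{for all }(s,t)\in\mathcal B_p. \tag{7}
$$

Given $h_{p+1}$, let $\mathcal P$ be the set of points of $\mathcal B_p$ with $|t-h_{p+1}(s)|<2r_p$. These points are not in $\mathcal B_{p+1}$. So the distance from any of them to a point of $\mathcal B_p$ is either less than $4r_p$ or greater than $r_{p+1}$.

Choose a maximal $4r_p$-separated subset $\mathcal P'\subset\mathcal P$, and put $\rho=r_{p+1}/8$. Distinct points $(s,t)$ and $(s',t')$ of $\mathcal P'$ satisfy

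$$
r_{p+1}<|s-s'|+|t-t'|\le2|s-s'|+4r_p,
$$

so $|s-s'|>2\rho$.

Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Define

$$
h_p(s)=h_{p+1}(s)+12r_p\sum_{(s_0,t_0)\in\mathcal P'}\omega\big(|s-s_0|^2/\rho^2\big).
$$

The bumps have disjoint supports, and $\rho\ge1$. So for $j\ge1$,

$$
\|d^j(h_p-h_{p+1})\|\le C_j2^{-p-1}/L,
$$

with $C_j$ independent of $m$. These bounds sum to at most $C_j/L$. In particular, $h_p$ is $1$-Lipschitz when $L\ge C_1$.

To check (7), let $(s,t)\in\mathcal B_p$. There are three cases.

- Suppose $|s-s_0|\ge\rho$ for every $(s_0,t_0)\in\mathcal P'$. Then $(s,t)\notin\mathcal P$ by maximality, and $h_p(s)=h_{p+1}(s)$.
- Suppose $(s,t)$ is at distance less than $4r_p$ from some $(s_0,t_0)\in\mathcal P'$. Then $|t-h_{p+1}(s)|\le10r_p$. Since $4r_p\le\rho/2$, the graph is raised by exactly $12r_p$ at $s$.
- Otherwise, $|s-s_0|<\rho$ for some $(s_0,t_0)\in\mathcal P'$ at distance greater than $r_{p+1}$ from $(s,t)$. Then $|t-h_{p+1}(s)|\ge r_{p+1}-2\rho-2r_p\ge73r_p$, and the graph moves by at most $12r_p$.

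In each case (7) holds. Take $h=h_0$, and note that $0\le h\le12\sum_{p<p_*}r_p\le r_{p_*}/2$. ∎

### C Proof of Lemma 6

We use the following rules. They follow from the product and chain rules, and none of them introduces a dependence on dimension.

- A smooth function that is independent of $\lambda$ and bounded by a constant is tame, because its derivatives are $O(1/\lambda)$.
- Sums, products, transposes and derivatives of tame families are tame.
- If $Z$ is tame and $\|Z^{-1}\|$ is bounded by a constant, then $Z^{-1}$ is tame. If $Z$ is also positive definite, then $Z^{-1/2}=\frac2\pi\int_0^\infty(Z+t^2)^{-1}dt$ is tame.
- If $D\varphi$ is tame and $\eta>0$ is a constant, then $F(\varphi/\eta)$ and $dF(\varphi/\eta)$ are tame.

Here we identify $V$ isometrically with a subspace of $\mathbb R^m$, and restrict $F$ to it.

*A normal frame.* Write $DG=\mathcal OP$ and $P^\perp=I-P$. By Lemma 5 there is a smooth $M\times q$ matrix $E_i$ on $U_i$ whose columns are orthonormal and normal to $\iota$. Extended by zero, $\chi E_i$ is tame. Put

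$$
Z=P^\perp\mathcal O^{-1}\mathcal O^{-\mathsf T}P^\perp+P,\qquad E=\mathcal O^{-\mathsf T}Z^{-1/2}\,\chi E_i,
$$

$$
R=\big((DG)^{\mathsf T}DG+P^\perp\big)^{-1}(DG)^{\mathsf T}.
$$

All three are tame. Since $Z$ commutes with $P$,

$$
E^{\mathsf T}E=\chi^2I,\qquad E^{\mathsf T}DG=0,\qquad R\,DG=P,\qquad RE=0. \tag{8}
$$

*The corrugation.* For a small constant $\eta$, define

$$
G'=G+\eta\,E\,F(\varphi/\eta).
$$

Put $Y=dF(\varphi/\eta)$ and $S=EY(D\varphi)R$. Define the matrix $H$ by $Hv=(D_vE)F(\varphi/\eta)$. These are tame, and their norms are bounded by constants that do not depend on $\eta$. By (8), $S^2=0$ and

$$
DG'=DG+EY\,D\varphi+\eta H=(I+S+\eta HR)\,DG. \tag{9}
$$

For $0\le t\le1$, the matrix $I+tS$ has inverse $I-tS$. We can therefore choose $\eta$ so small that $I+tS+t\eta HR$ has a uniformly bounded inverse. Then $G'$ is regular, and $G+t(G'-G)$ is a regular homotopy.

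The first two terms in the middle of (9) have orthogonal ranges. Hence

$$
|D_vG'|^2=|D_vG|^2+\chi^2|YD_v\varphi|^2+O(\eta).
$$

The distortion of $F$ is at most $\epsilon$, and $|G'-G|=O(\eta)$. Decreasing $\eta$ if necessary proves (i).

*Subtracting $\varphi$.* Let $W=(Y^{\mathsf T}Y)^{-1}Y^{\mathsf T}E^{\mathsf T}$, regarded as a map from $\mathbb R^M$ to $V\subset\mathbb R^M$. It is tame, and $\|W\|\le1/(1-\epsilon)\le2$. If $\chi=1$ on the support of $\varphi$, then (8) gives

$$
W(I+S)\,DG=\chi^2D\varphi=D\varphi .
$$

Therefore

$$
D(G'-\beta\varphi)=\big[(I-\beta W)(I+S)+\eta HR\big]\,DG .
$$

For $0\le\beta\le1/4$, the inverse of $(I-\beta W)(I+S)$ has norm at most $2(1+\|S\|)$. So for small $\eta$ the bracket has a uniformly bounded, and hence tame, inverse. This shows that $G'-\varphi/4$ is regular. Varying $\beta$ gives the regular homotopy. ∎

### D Proof of Theorem 9

Use Proposition 4 with $\epsilon=1/2$. All constants in this appendix are absolute.

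#### D.1 Absorbing one block of coordinates

We claim that if $q\ge C_0m$, or if $m=1$ and $q\ge1$, there is a map $\psi:\mathbb R^m\times B^q\to B^{m+q}$ with

$$
\|d\psi\|,\ \|(d\psi)^{-1}\|,\ \|d^2\psi\|\le C_1 . \tag{10}
$$

For $m=1$, write $y=(y_1,y')$ and take

$$
\psi(s,y)=\tfrac14\big((2+y_1)\cos s,\ (2+y_1)\sin s,\ y'\big).
$$

For $q\ge C_0m$, consider

$$
\psi_0(s,y)=\big(dF(s)^{\mathsf T}y,\ F(s)+y\big),\qquad |y|\le1/(8\Lambda_2).
$$

This map and its first two derivatives are bounded. If $d\psi_0(\dot s,\dot y)=(u_1,u_2)$, then

$$
\dot y=u_2-dF\,\dot s,\qquad \big(dF^{\mathsf T}dF-\langle y,d^2F\rangle\big)\dot s=dF^{\mathsf T}u_2-u_1 .
$$

The matrix in parentheses is at least $\frac18I$, so $(d\psi_0)^{-1}$ is bounded. Rescaling $y$ and the target gives $\psi$.

We also need the following property, for some $c>0$:

$$
\psi(s,y)=\psi(s',y')\ \text{ and }\ (s,y)\ne(s',y')\quad\Longrightarrow\quad|s-s'|\ge c. \tag{11}
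$$

For the first map, $s-s'$ is a nonzero multiple of $2\pi$. For the second, the last $q$ coordinates give $|y-y'|\le C|s-s'|$. By (10) and Taylor's theorem, distinct points with the same image are at least a fixed distance apart. This proves (11).

#### D.2 Immersions

Start from $\mathbb R^n\times B^k$. When the ball factor has dimension $q$, use $\psi$ to absorb $\max(1,\lfloor q/C_0\rfloor)$ of the unbounded coordinates, or all of them if fewer remain. Leave the other coordinates unchanged.

Every step except possibly the last multiplies $q$ by at least $1+1/(2C_0)$. So there are $J\le C+C\log(1+n/k)$ steps. By (10), the composite $\Psi$ has $\|d\Psi\|$, $\|(d\Psi)^{-1}\|$ and $\|d^2\Psi\|$ at most $\Lambda=C^J$.

If $\iota$ immerses a closed manifold in $\mathbb R^n$, then by (2) the immersion $\Psi(\lambda\iota,0)$ has curvature at most $\Lambda^3+O(1/\lambda)$. This proves (i).

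#### D.3 Embeddings

Put $k'=\lceil k/2\rceil$ and $m=\max(1,\lfloor k'/C_0\rfloor)$, so that $k'+m\le k$. Split $x\in\mathbb R^n$ into $J\le C(1+n/k)$ blocks $x_1,\dots,x_J$ of size at most $m$. Absorb them in order:

$$
y_0=0\in B^{k'},\qquad y_j=\psi_j(x_j,y_{j-1}).
$$

Regard each block as a vector in $\mathbb R^m$. On a ball $|x|\le\rho$, define

$$
\Phi(x)=\Big(y_J(x),\ \sum_{j=1}^J\tau^{J+1-j}x_j\Big)\in\mathbb R^{n+k'+m}.
$$

For small $\tau>0$, the map $\Phi$ takes values in the ball of radius $2$, with $|d\Phi\,v|\ge C^{-J}|v|$ and $\|d^2\Phi\|\le C^J$.

To see that it is injective, suppose that $x\ne x'$ and $y_J=y_J'$. Let $j$ be the largest index with $(x_j,y_{j-1})\ne(x_j',y'_{j-1})$. Then $x_i=x_i'$ for $i>j$, and $y_j=y_j'$. By (11), $|x_j-x_j'|\ge c$. So the second components of $\Phi(x)$ and $\Phi(x')$ differ by at least

$$
\tau^{J+1-j}\Big(c-\frac{2\rho\tau}{1-\tau}\Big),
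$$

which is positive for small $\tau$.

Given an embedding $\iota$ in $\mathbb R^n$, choose $\lambda$ large. Then choose $\rho$ so that the ball contains the image of $\lambda\iota$, and finally choose $\tau$ small. The map $\frac12\Phi(\lambda\iota)$ is the embedding required in (ii). ∎
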